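\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\gS{{\mathcal{S}}}
\def\gT{{\mathcal{T}}}
\def\vx{{\mathbf{x}}}
\def\nullsim{{\text{NULL}}}
\def\ablate{{\textsc{Ablate}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Three-Sentence Proof of the Robustness Certificate\\ for Randomized Ablation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized ablation defends a classifier against sparse adversarial attacks by taking a vote over copies of the input that each retain $k$ of its $d$ pixels. Levine and Feizi proved that changing $\rho$ pixels moves each class probability by at most $\Delta=1-\binom{d-\rho}{k}/\binom{d}{k}$. In this paper, we prove their theorem from the definitions in three sentences, by exhibiting one interval of length $\Delta$ that contains both the clean and the attacked probability. The proof uses no conditioning, no coupling inequality and no Neyman--Pearson lemma. The underlying observation is Levine and Feizi's; the saving is in the steps from that observation to the bound. The same count gives a short proof of the top-$K$ certificate of Jia et al., and shows that it is exactly tight, where they proved tightness to within one pixel.
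\end{abstract}

\section{Introduction}
An adversarial attack alters an image slightly in order to change the label that a classifier assigns to it. In a sparse, or $L_0$, attack, the number of altered pixels is limited, but their new values are arbitrary. A \textit{robustness certificate} guarantees that no attack within a given budget succeeds. One way to obtain certificates is \textit{randomized smoothing} \cite{lecuyer,cohen}, in which a base classifier votes on many randomly corrupted copies of the image.

Levine and Feizi \cite{ablation} adapted smoothing to sparse attacks by hiding all but a random set of pixels. They observed that a vote cannot change unless an attacked pixel is retained, and they deduced their main theorem using the law of total probability. Jia et al.\ \cite{jia} extended the certificate to top-$K$ predictions using the Neyman--Pearson lemma. The simplest earlier argument that we know is a coupling argument, which is sketched in \cite[Section 2.1]{patch} and, for graphs, in \cite{scholten}.

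In this work, we fix a set of untouched pixels and count the votes that these pixels alone decide. This one count confines the clean and the attacked class probability to the same short interval, so their difference needs no separate estimate. We note that this streamlines the known argument and is not a different mechanism. The gain over the original proof is substantial, while the gain over coupling is small: the Discussion section compares them step by step.

This paper contributes the following:
\begin{itemize}
\item A complete three-sentence proof of Theorem 1 of \cite{ablation}, at full strength and with no lemmas.
\item A proof by the same count of the top-$K$ certificate of \cite{jia}, and of its exact tightness.
\end{itemize}

\section{Preliminaries and Notation}
An image is a vector $\vx\in\gS^d$, where $\gS$ is a set of pixel values, and $\|\vx-\vx'\|_0$ counts the positions where two images differ. Write $[d]=\{1,\dots,d\}$. Fix integers $1\le k\le d$ and $0\le\rho\le d$. A \textit{mask} is a $k$-element set $\gT\subseteq[d]$. The image $\ablate(\vx,\gT)$ equals $\vx$ on $\gT$ and equals a symbol $\nullsim\notin\gS$ elsewhere. With $\binom{a}{k}=0$ for $a<k$, put
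\begin{equation}
N=\binom{d}{k},\qquad M=\binom{d-\rho}{k}.
\end{equation}
Thus there are $N$ masks, and any set of $d-\rho$ pixels contains exactly $M$ of them.

\section{Certifiably Robust Classification Scheme}
We recall the scheme of \cite{ablation}. The \textit{base classifier} is an arbitrary function $f:(\gS\cup\{\nullsim\})^d\to[c]$. A mask $\gT$ \textit{votes for} class $i$ at $\vx$ if $f(\ablate(\vx,\gT))=i$. Let $p_i(\vx)$ be the probability that a uniformly random mask does so, that is, the number of votes for $i$ divided by $N$. The \textit{smoothed classifier} is $g(\vx)=\arg\max_i p_i(\vx)$.

\begin{theorem}[Levine and Feizi]\label{main}
If $\|\vx-\vx'\|_0\le\rho$, then every class $i\in[c]$ satisfies
\begin{equation}
|p_i(\vx')-p_i(\vx)|\le\Delta,\qquad\text{where}\quad
\Delta=1-\frac{\binom{d-\rho}{k}}{\binom{d}{k}}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $d-\rho$ pixels on which $\vx$ and $\vx'$ agree. Each of the $M$ masks contained in these pixels produces the same ablated image from $\vx$ as from $\vx'$; let $m_i$ be the number of them that vote for $i$. There are only $N-M=N\Delta$ other masks, so $p_i(\vx)$ and $p_i(\vx')$ both lie in the interval $[\,m_i/N,\ m_i/N+\Delta\,]$.
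\end{proof}

This completes the proof of the main theorem. The rest of the section gives consequences.

\subsection{Practical Robustness Certificates}
In practice, sampling supplies bounds $\underline{p_i}\le p_i(\vx)$ and $p_j(\vx)\le\overline{p_j}$ for $j\ne i$. The conclusions below hold whenever the bounds used are valid, so they inherit the joint confidence level of those bounds. We first recover the two certificates of \cite{ablation}.

\begin{corollary}[Levine and Feizi]
Let $\|\vx-\vx'\|_0\le\rho$. If $\underline{p_i}-\Delta>1/2$, or if $\underline{p_i}-\Delta>\max_{j\ne i}\overline{p_j}+\Delta$, then $g(\vx')=i$.
\end{corollary}
\begin{proof}
Theorem \ref{main} gives $p_i(\vx')\ge\underline{p_i}-\Delta$. In the first case, $i$ has a strict majority at $\vx'$. In the second, it beats every $j\ne i$, because $p_j(\vx')\le\overline{p_j}+\Delta$.
\end{proof}

The proof of Theorem \ref{main} also handles several classes at once, because all classes compete for the same $B=N-M$ remaining masks. For $1\le K<c$, say that a class is \textit{in the top $K$} if fewer than $K$ other classes have at least as many votes. As in \cite{jia}, ties count against the defender. Number the classes so that the one to be certified is $c$, and suppose that
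\begin{equation}\label{bounds}
Np_c(\vx)\ge\ell,\qquad Np_j(\vx)\le u_j\quad(j<c),
\end{equation}
for integers $\ell\ge0$ and $u_1\ge\dots\ge u_{c-1}\ge0$. Following \cite{jia}, one can take $\ell=\lceil N\underline{p_c}\rceil$ and $u_j=\lfloor N\overline{p_j}\rfloor$. Define the \textit{shortfall} of class $j<c$ as
\begin{equation}
s_j=\max(\ell-B-u_j,\,0).
\end{equation}

\begin{corollary}[Jia et al.]\label{topk}
If $\|\vx-\vx'\|_0\le\rho$, the bounds \eqref{bounds} hold, and
\begin{equation}\label{cond}
s_1+\dots+s_K>B,
\end{equation}
then class $c$ is in the top $K$ at $\vx'$.
\end{corollary}
\begin{proof}
By Theorem \ref{main}, class $c$ has at least $\ell-B$ votes at $\vx'$. In the notation of that proof, class $j$ receives $m_j\le u_j$ votes from the $M$ common masks. To tie or beat $c$, it therefore needs at least $s_j$ of the other $B$ masks. Since $s_1\le\dots\le s_{c-1}$, any $K$ classes together would need at least $s_1+\dots+s_K>B$ of them.
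\end{proof}

To match this with \cite{jia}, note that \eqref{cond} holds exactly when, for some $t\in[K]$, the $t$ largest of the numbers $\ell-B-u_j$ with $j\le K$ sum to more than $B$. Equivalently,
\begin{equation}
\ell-B>\min_{t\in[K]}\frac{u_{K-t+1}+\dots+u_K+B}{t}.
\end{equation}
After division by $N$, this is the condition in Theorem 1 of \cite{jia}.

\subsection{Tightness of the Certificates}
Suppose that $\|\vx-\vx'\|_0=\rho$ exactly. Call a mask \textit{exposed} if it contains a changed pixel; there are $B$ such masks. An ablated image determines its mask. Hence the $N$ ablations of $\vx$ and the $B$ exposed ablations of $\vx'$ are all distinct, and a base classifier can label them arbitrarily. For example, labeling the former $1$ and the latter $2$ gives equality in Theorem \ref{main} for $i=1$.

\begin{theorem}\label{tight}
Suppose that $\ell+\sum_{j\le K}u_j\le N\le\ell+\sum_{j<c}u_j$ and that \eqref{cond} fails. For any images with $\|\vx-\vx'\|_0=\rho$, there is a base classifier satisfying \eqref{bounds} for which class $c$ is not in the top $K$ at $\vx'$.
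\end{theorem}
\begin{proof}
By the first assumption, we can label the ablations of $\vx$ so that class $c$ has exactly $\ell$ votes, each $j\le K$ has exactly $u_j$, and each other $j$ has at most $u_j$. Do so with as many as possible of the votes for $c$ on exposed masks. Next, label the $B$ exposed ablations of $\vx'$: give $s_j$ of them to each $j\le K$, which is possible because \eqref{cond} fails, and give any that remain to class $1$.

If $\ell\le B$, then $c$ has no votes at $\vx'$. If $\ell>B$, then every exposed mask voted for $c$ at $\vx$. At $\vx'$, class $c$ therefore has $\ell-B$ votes, while each $j\le K$ has at least $u_j+s_j\ge\ell-B$. In both cases, classes $1,\dots,K$ all tie or beat $c$.
\end{proof}

\section{Discussion}
\subsection{Comparison to Levine and Feizi \cite{ablation}}
The idea of separating the masks that avoid the attack from the others comes from \cite{ablation}. That proof runs through nine displayed formulas. It expands both probabilities by the law of total probability, equates two conditional probabilities, converts them to joint probabilities, and substitutes one expansion into the other. It then bounds two remainder terms by the probability of meeting a changed pixel, computes this probability, and compares it to $\Delta$. Our proof keeps the separation and the count of masks, and replaces the other steps by the fact that $N\Delta$ masks cast between $0$ and $N\Delta$ votes for $i$.

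\subsection{Comparison to the coupling argument}
The sketches in \cite{patch,scholten} say that the attacker can affect the base classifier with probability at most $\Delta$. The full proof in \cite{scholten} returns to the law of total probability. Couplings are written out for $L_1$ smoothing in \cite{splitting} and for token ablation in \cite{cheng}. To complete the sketch in our setting, let $Y,Y'$ be the votes of one random mask at $\vx,\vx'$, and let $r=\|\vx-\vx'\|_0$. Then
\begin{equation}
|\Pr(Y'=i)-\Pr(Y=i)|\ \le\ \Pr(Y\ne Y')\ \le\ 1-\frac{\binom{d-r}{k}}{\binom{d}{k}}\ \le\ \Delta .
\end{equation}
The middle step is the observation and the count, which we also use. The first step is the coupling inequality, which needs its own short proof, by the triangle inequality or by a union bound applied in both directions. The common interval makes this lemma unnecessary and gives both directions at once. The last step is the monotonicity of binomial coefficients, which we avoid by choosing exactly $d-\rho$ pixels at the start.

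These two savings are the whole of our claim relative to coupling. A reader who takes the coupling inequality for granted will find the two proofs about equally short.

\subsection{Comparison to Jia et al.\ \cite{jia}}
Jia et al.\ prove Corollary \ref{topk} by dividing the ablated images into three regions, selecting subregions of prescribed probability, and applying the Neyman--Pearson lemma. Under the assumption on $\ell$ and the $u_j$ in Theorem \ref{tight}, together with a condition on the radius, they show that the certified radius is optimal for $K=1$ and within one pixel of optimal for $K>1$. Theorem \ref{tight} removes both the extra condition and the one-pixel gap, with ties treated in the same way.

Counting corruptible votes is standard for deterministic ensembles \cite{patch,fpa}. It has also been used for their top-$K$ predictions \cite{fpa,zhou}; in particular, \cite{zhou} compares the votes available to a patch attacker with the votes needed to displace a class. Corollary \ref{topk} applies this accounting to the ensemble of all $N$ masks.

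\section{Conclusion}
The robustness bound for randomized ablation follows from one count: the untouched pixels decide a $1-\Delta$ fraction of the votes, which confines each class probability to an interval of length $\Delta$. Tracking how the remaining votes can be shared among classes gives the top-$K$ certificate and its exact tightness.

\end{document}
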